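\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\GG}{\mathcal{G}}
\floatname{algorithm}{Procedure}

\begin{document}
\title{\bf Scheduling of unit-length jobs with bounded-degree incompatibility graphs: when conflicts on slow machines can be ignored}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of $n$ identical jobs on uniform machines when the incompatibility graph $G$ has maximum degree at most $\Delta$, where $\Delta\ge3$, and contains no $K_{\Delta+1}$. Let $n_1\ge\dots\ge n_m$ be loads with sum $n$, let $0\le t<\Delta$ and $r=n-n_1-\dots-n_t$. We prove that if $n_{t+1}\le r/(\Delta-t+\eps)$ and $r$ is large in terms of $\Delta$ and $\eps>0$, then $G$ has a coloring with exactly these class sizes if and only if it has disjoint independent sets of sizes $n_1,\dots,n_t$. The statement is false for $\eps<0$. We also give an asymptotic version for $\Delta$ colors, and an exact version for 3-colorings of all subcubic graphs without $K_4$ and $K_{3,3}$. Consequently, for $m\ge\Delta$ machines with fixed speeds, ignoring the conflicts on all but an explicit number $t<\Delta$ of the fastest machines changes the optimal schedule length by a factor of $1+o(1)$. Apart from borderline speeds, it does not change it at all when $n$ is large.
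\end{abstract}

\section{Introduction}
A school is taking its pupils on a trip in coaches of different sizes. Every pupil has a few rivals, and rivals must not share a coach. Filling the largest coaches may be difficult, because it calls for large groups without rivals. Suppose that such groups exist. Can the smaller coaches still spoil the trip? We show that they cannot if they are small enough, and we determine what small enough means for a large school.

In the language of scheduling, there are $n$ unit-length jobs and $m$ uniform machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$. The jobs are the vertices of an \emph{incompatibility graph} $G$. A schedule is a partition of $V(G)$ into independent sets $V_1,\dots,V_m$, and its length is $\max_i|V_i|/s_i$. The least length is denoted by $C^*_{\max}(G)$. For $\Delta\ge3$ let $\GG_\Delta$ be the class of graphs with maximum degree at most $\Delta$ and no $K_{\Delta+1}$. Our problem is $Qm|p_i=1,G\in\GG_\Delta|C_{\max}$. We assume $m\ge\Delta$, which by Brooks' theorem \cite{brooks} is exactly the range in which a schedule always exists. The question behind the problem is which vectors $(|V_1|,\dots,|V_m|)$ can occur.

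Furma\'nczyk and Kubale \cite{fk} studied cubic graphs on three machines. They solved the bipartite case, and for 3-chromatic graphs with $s_1>s_2=s_3$ they proved NP-hardness and gave an approximation algorithm. It relies on a theorem of Furma\'nczyk, Kubale and Radziszowski \cite{fkr}: if such a graph is connected and has independence number $\alpha(G)\ge0.4n$, then the fast machine can get any load between $\lceil n/3\rceil$ and $\alpha(G)$ while the other two are loaded evenly. The case $\alpha(G)<0.4n$ was left open there. Subcubic graphs with more colors are treated in \cite{fk3}, and bipartite graphs of degree four in \cite{fk4,pk}.

For general $\Delta$ much is known when all classes are small. Hajnal and Szemer\'edi \cite{hs} proved that $\Delta+1$ classes can be made equal to within one. The same statement for $\Delta$ classes and connected $G\in\GG_\Delta$, with the exception of $K_{\Delta,\Delta}$ for odd $\Delta$, was proved for $\Delta=3$ by Chen, Lih and Wu \cite{clw} and recently in general by Choi and Sieniawski \cite{cs}. Birken \cite{birken}, confirming a conjecture from \cite{kpp}, showed that any sizes not exceeding $n/(\Delta+1)$ can be prescribed. At the other extreme, Catlin \cite{catlin} showed that one class of a $\Delta$-coloring can be a maximum independent set. Uniform machines call for the range in between, where some classes are larger than the degree bound guarantees and the answer depends on the graph.

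We show that the answer depends only on whether the few largest classes exist. Section~\ref{sec2} does this for three machines and all subcubic graphs without $K_4$ and $K_{3,3}$, which removes the assumption $\alpha(G)\ge0.4n$ from \cite{fkr}. Section~\ref{sec3} deals with arbitrary degree. Our main result, Theorem~\ref{main}, says that if the $t<\Delta$ largest classes exist and leave sufficiently many vertices, say $r$, then the other classes can have any sizes up to $r/(\Delta-t+\eps)$. Already for $t=0$ this raises Birken's bound to $n/(\Delta+\eps)$ for large graphs in $\GG_\Delta$. Theorem~\ref{approx} is an asymptotic counterpart for exactly $\Delta$ colors, and Theorem~\ref{sched} translates the results into schedules. In Section~\ref{sec4} we show that $\Delta-t$ is best possible and say what remains open.

\section{Scheduling of subcubic graphs on three machines}\label{sec2}

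A \emph{$k$-coloring} is a partition $(V_1,\dots,V_k)$ of the vertex set into independent sets, some of which may be empty. Its \emph{type} is $(|V_1|,\dots,|V_k|)$. We write $N[X]$ for the set of vertices that lie in $X$ or have a neighbor there.

Two facts are used throughout the paper. We include a proof of the first to show that it is algorithmic. The exchange in it is the one used in \cite[Lemma 3.5]{cs}.

\begin{lemma}[Bernshteyn, Conley \cite{bc}]\label{dom}
If $G\in\GG_k$, $k\ge3$, and $I_1,\dots,I_k$ are disjoint independent sets, then $G$ has a $k$-coloring with $|V_i|\ge|I_i|$ for all $i$.
\end{lemma}
\begin{proof}
Fix a $k$-coloring $\varphi$ given by Brooks' theorem, and view the sets $I_i$ as a partial coloring. Take an uncolored vertex $v$. If some color is absent from its neighborhood, give it that color. Otherwise $v$ has exactly one neighbor of each color. Then give $v$ the color $\varphi(v)$ and uncolor its neighbor $w$ of that color. No size changes, and since $\varphi(w)\ne\varphi(v)$, one more vertex agrees with $\varphi$. So the process stops within $2n$ steps.
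\end{proof}

Let $X$ and $Y$ be disjoint independent sets. An \emph{$(X,Y)$-switch} is a component of $G[X\cup Y]$ with exactly one more vertex in $X$ than in $Y$. If $X$ and $Y$ are color classes, then \emph{flipping} a switch, that is, interchanging the two colors on it, keeps the coloring proper and transfers one unit of size from $X$ to $Y$.

\begin{lemma}\label{switch}
If every vertex of $Y$ has at most two neighbors in $X$, then there are at least $|X|-|Y|$ different $(X,Y)$-switches.
\end{lemma}
\begin{proof}
A component with $a$ vertices in $X$ and $b$ in $Y$ has at least $a+b-1$ and at most $2b$ edges. Hence $a-b\le1$. These differences sum to $|X|-|Y|$.
\end{proof}

We also need a counting fact of the kind studied in \cite{assw}.

\begin{lemma}\label{hole}
Let $x,y\ge0$ be integers. Given $2x+y+1$ points and a list of $x+2y$ sets of at most three points each, there are $x$ points that are all avoided by some $y$ of the sets.
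\end{lemma}
\begin{proof}
Assume $x\ge1$, and write $x+y=d_1+\dots+d_x$ with integers $1\le d_1\le\dots\le d_x\le d_1+1$. For $j=x,\dots,1$ we delete a point lying in at most $d_j$ of the remaining sets, and we discard exactly $d_j$ sets, including all that contain it. At the end $y$ sets are left, as required.

It remains to find the point. Put $d=d_j$ and $e=d_1+\dots+d_j$. There are $y+e$ sets on $x+y+j+1$ points, so it suffices to show that
$$3(y+e)<(d+1)(x+y+j+1).$$
If $d=1$, then $y<x$ and $e=j\le x$, and the inequality follows. If $d\ge2$, then the bounds $e\le dj$ and $e\le x+y$ give $3e\le6j+(d-2)(x+y)$, as one checks for $d=2,3,4$ and $d\ge5$. Since $j\le x$, we get $3(y+e)\le(d+1)(x+y)+3j$.
\end{proof}

\begin{theorem}\label{cubic}
Let $G\in\GG_3$ have $n$ vertices and no component $K_{3,3}$, and let $a\ge b\ge c\ge0$ be integers with sum $n$. Then $G$ has a coloring of type $(a,b,c)$ if and only if it has disjoint independent sets of sizes $a$ and $b$. If $b\le c+1$, this holds if and only if $\alpha(G)\ge a$.
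\end{theorem}
\begin{proof}
Necessity is clear. Suppose that the two sets exist. If $a=c$, then by \cite{clw} each component has a 3-coloring with sizes differing by at most one. After permuting colors, these combine to a coloring of type $(a,a,a)$. So let $a>c$.

Consider colorings $(A,B,C)$ with $|A|\ge a$ and $|B|\ge b$ in which every vertex of $C$ has neighbors in both $A$ and $B$. One is obtained from Lemma~\ref{dom} by moving vertices out of $C$ for as long as possible. Choose one with $|B|$ minimum, and put $x=|A|-a$ and $y=|B|-b$. Then $|C|=c-x-y$. By Lemma~\ref{switch} the number of $(A,C)$-switches is at least $2x+y+1$, and the number of $(B,C)$-switches is at least $x+2y$. If $y=0$, flip $x$ of the former.

Let $y\ge1$. We claim that every $(B,C)$-switch is a single vertex. Otherwise flip a larger one. Every vertex of the new class $C$ has a neighbor in the new class $B$. Move to $A$ all vertices of $C$ that have no neighbor in $A$. The result contradicts the minimality of $|B|$.

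Thus $x+2y$ vertices of $B$ have no neighbor in $C$. Each of them is adjacent to at most three $(A,C)$-switches. By Lemma~\ref{hole} we can select $y$ of these vertices and $x$ of these switches with no edges between them. Flipping the switches and moving the vertices to $C$ gives the type $(a,b,c)$.

Finally, let $b\le c+1$ and $\alpha(G)\ge a$. By Lemma~\ref{dom} there is a coloring $(A,B,C)$ with $|A|\ge a$, and we may assume that every vertex of $C$ has a neighbor in $B$. If $|B|\ge b$ or $|C|\ge b$, the first part applies. Otherwise $|C|<a$, and Lemma~\ref{switch} lets us flip $|A|-a$ of the $(A,C)$-switches. Afterwards $|A|=a$ and $|C|=b+c-|B|\ge c+1\ge b$, so the first part applies again.
\end{proof}

The proof gives a polynomial algorithm that builds the coloring from the independent sets. Instead of minimizing $|B|$, it repeats the step in the claim for as long as $y\ge1$ and the step is possible.

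\section{Scheduling of graphs of arbitrary degree}\label{sec3}

We want to enlarge the smallest class without pushing any other class below its prescribed size. We first find local changes that enlarge one class, with no control over the others. Then we run these changes according to priorities, and use Brouwer's theorem to choose the priorities so that the sizes come out almost right. The remaining bounded errors are removed by switches that were set aside in advance.

Let $(W_1,\dots,W_q,S)$ be a coloring of a graph $H$. An \emph{improvement} is a recoloring such that the vertices that change color induce a connected graph, the coloring stays proper, $|S|$ grows by one, and at most one other class grows, by at most one. We speak of the recolored vertices as the vertices of the improvement. The next proof adapts the weighted count of solo neighbors of Kierstead and Kostochka \cite{kk}, with switches in place of vertices. Exchanges along trees also appear in \cite{cs}.

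\begin{lemma}\label{count}
Let $1\le q<k$ and $D\ge1$. Let $H$ have at most $h$ vertices, maximum degree at most $k$, and a coloring $(W_1,\dots,W_q,S)$. Let $E\subseteq V(H)$.
\begin{enumerate}[(a)]
\item If all vertices outside $E$ have degree at most $q+1$, and $E$ meets every improvement with at most $2D+1$ vertices, then
$$|W_1|+\dots+|W_q|\le q|S|+kh/D+k^2|E|.$$
\item Suppose that all vertices outside $E$ have degree at most $q$, and that outside $S$ the coloring agrees with a $q$-coloring $\psi$ of $H$. If $E$ meets every improvement with at most $2D+1$ vertices that preserves this agreement, then the same bound holds with $(q-\frac12)|S|$ in place of $q|S|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z$ consist of the vertices of $S\setminus E$ that have a neighbor in every $W_i$. Such a vertex has at most two neighbors in each $W_i$. By Lemma~\ref{switch}, the total number of $(W_i,Z)$-switches over all $i$ is at least $\sum_i|W_i|-q|Z|$. Discard those with more than $D$ vertices and those meeting $N[E]$. A vertex lies in at most $q$ switches, so at most $kh/D+k^2|E|$ are discarded. It suffices to show that at most $q|S\setminus Z|$ remain.

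Each remaining switch sends an edge to $S\setminus Z$. Otherwise it would be a $(W_i,S)$-switch, and flipping it would be an improvement avoiding $E$. Give each remaining switch a unit charge, and let it send this charge in equal parts along its edges to $S\setminus Z$.

Let $z\in S\setminus Z$ receive some charge. Then $z\notin E$, so $z$ has no neighbor in some class $W_l$. Let $c$ be the number of switches that send their whole charge to $z$ along a single edge. If $c\ge q$, then two of them belong to the same color $i\ne l$. Move $z$ to $W_l$. Both become $(W_i,S)$-switches, and we flip them. Altogether this is an improvement that avoids $E$ and has at most $2D+1$ vertices, a contradiction. Hence $c\le q-1$. Every other edge carries at most $1/2$, so $z$ receives at most $c+(q+1-c)/2\le q$.

(b) A vertex $z\in S$ has no neighbor in $W_{\psi(z)}$. So $Z=\emptyset$, all switches are single vertices, and we can take $l=\psi(z)$. The improvements used above then preserve the agreement with $\psi$. Now $z$ receives at most $c+(q-c)/2\le q-\frac12$.
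\end{proof}

We now describe how improvements are scheduled. Fix $k\ge3$ and $\eta>0$, and put
$$D=\lceil2k/\eta\rceil,\qquad R=\lceil2k^2(k+1)(2D+1)/\eta\rceil.$$
Let $1\le q<k$. Let $H$ be a graph on the vertex set $\{1,\dots,h\}$ with maximum degree at most $q+1$ and a coloring $(W_1,\dots,W_q,S)$. Let $F\subseteq V(H)$ be a set of vertices that must keep their colors. We call this input \emph{sparse} if $S=\emptyset$ and $H$ has maximum degree at most $q$.

Consider the connected subsets of $V(H)\setminus F$ with at most $2D+1$ vertices. Each meets or is adjacent to boundedly many others. So we can fix a partition of these sets into \emph{batches}, whose number is bounded in terms of $k$ and $\eta$, such that sets in one batch are disjoint and nonadjacent. Running bounded recolorings in parallel in this way is a standard device, see for instance \cite{bc,el}.

A \emph{priority vector} is a point $x\in\{0,1,\dots,qh\}^q$. A vertex $v\notin F$ \emph{prefers} a color $l\in\{1,\dots,q\}$ if currently $v\in S$, or if $v\in W_i$ and $x_i-x_l\ge v$. Color $i$ is \emph{open} to $v$ in phase $\rho$ if $x_i\ge\rho h+v$. The color of $S$ is always open. The thresholds depend on $v$ so that a small change of $x$ affects only a few vertices.

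\begin{algorithm}[ht]
\caption{Recoloring with priorities}
\textbf{Input:} $H$, its coloring, $F$, and a priority vector $x$.\\
\textbf{Output:} A coloring of $H$ that is unchanged on $F$.
\begin{enumerate}
\item Perform $q$ sweeps. In a sweep, for $l=1,\dots,q$ and for each class of the input coloring in turn, move to $W_l$ every vertex of that class that prefers $l$ and has no neighbor in $W_l$. Call the resulting coloring $\psi$.
\item For the phases $\rho=q-1,\dots,0$, perform $R$ rounds each. In a round, go through the batches in turn. For each set $X$ of the batch, carry out the lexicographically first improvement with vertex set $X$, if any, in which the old and new colors of every vertex are open to it. For a sparse input, allow only improvements that preserve the agreement with $\psi$ outside $S$.
\end{enumerate}
\end{algorithm}

Changes made simultaneously concern nonadjacent sets, so the coloring remains proper.

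\begin{lemma}\label{fixed}
There is an integer $L=L(k,\eta)\ge1$ with the following property. For any input as above and integers $b_i\le|W_i|$, there are a priority vector and a possibly empty set $J\subseteq\{1,\dots,q\}$ such that the output $(W'_1,\dots,W'_q,S')$ of Procedure~1 satisfies
\begin{gather}
|W'_i|\ge b_i-L\ \text{ for all }i,\qquad |W'_i|\le b_i+L\ \text{ for }i\notin J,\label{near}\\
\sum_{i\in J}|W'_i|\le|J|\,|S'|+\eta h+k^2|F|.\label{top}
\end{gather}
If the input is sparse and $J\ne\emptyset$, the factor $|J|$ in \eqref{top} can be replaced by $|J|-\frac12$.
\end{lemma}
\begin{proof}
We establish three properties of the procedure.

\emph{Property 1. If $x_i=0$, then $|W'_i|\ge|W_i|$.} Indeed, a vertex of color $i$ prefers no color, and color $i$ is never open.

\emph{Property 2. If two priority vectors differ by at most one in each coordinate, then the outputs differ on at most $L$ vertices, where $L$ depends only on $k$ and $\eta$.} The procedure uses $x$ only through the truth values of $x_i-x_l\ge v$ and $x_i\ge\rho h+v$. These change for at most $3q^2$ vertices $v$. The procedure consists of a number of parallel steps bounded in terms of $k$ and $\eta$. In each step the new color of a vertex is determined by the truth values and the previous colors of the vertices within distance $2D+1$. So the outputs agree outside a ball of bounded radius around each of these $3q^2$ vertices.

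\emph{Property 3. If some $x_i$ equals $qh$, then \eqref{top} holds for a set $J$ containing all such $i$, with the factor $|J|-\frac12$ for a sparse input.}

We first show that after Step 1 every vertex has a neighbor in each color that it prefers. List the colors in nondecreasing order of $x_l$. We prove by induction on $j$ that, from the end of sweep $j$ on, this holds for the first $j$ colors, so that no vertex enters them. Let $l$ be the $j$th color. A vertex can leave $W_l$ only for an earlier color, so none leaves after sweep $j-1$. The set of colors preferred by a vertex only shrinks with time. Hence a vertex that prefers $l$ after sweep $j$ also preferred it when examined for $l$ in that sweep. It did not move, so it had a neighbor in $W_l$, and this neighbor stays there.

One coordinate of $x$ equals $qh$, so one of the $q$ open intervals $(\rho h,(\rho+1)h)$, $0\le\rho<q$, contains no coordinate. Fix this $\rho$ and put $J=\{i:x_i\ge(\rho+1)h\}$. Let $H_J$ be the graph induced after Step 1 by $S$ and the classes $W_i$, $i\in J$. Every vertex of $H_J$ outside $F$ prefers all $q-|J|$ colors outside $J$, and so has a neighbor in each. Its degree in $H_J$ is therefore at most $|J|+1$, and at most $|J|$ for a sparse input.

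Up to and including phase $\rho$, the colors outside $J$ are open to no vertex, so all improvements take place within the colored graph $H_J$. In phase $\rho$ all colors of $J$ are open to all vertices. Each improvement enlarges $S$, so some round of this phase carries out at most $h/R$ improvements. Let $U$ be the set of vertices recolored in this round, and let $E=(F\cup N[U])\cap V(H_J)$. Then
$$|E|\le|F|+(k+1)(2D+1)h/R,\quad\text{so}\quad kh/D+k^2|E|\le\eta h+k^2|F|.$$
At the start of this round, $E$ meets every allowed improvement of $H_J$ with at most $2D+1$ vertices. Indeed, one that avoided $E$ would still be available when its batch came up, and its vertices would then belong to $U$. By Lemma~\ref{count} applied to $H_J$, the desired inequality holds at that moment.

Each later improvement increases $|S|$ by one and $\sum_{i\in J}|W_i|$ by at most one. This preserves the inequality whenever the factor is at least $1$. There remains the case of a sparse input with $J=\{i\}$. Let $W_i^0$ and $S^0$ be the classes at the start of the chosen round, and let $g$ improvements follow. The graph $H_J$ is the class $\psi^{-1}(i)=W_i^0\cup S^0$ and has no edges. Every vertex of $W^0_i$ could thus move to $S^0$, so $W_i^0\subseteq E$. Hence $|W'_i|\le|E|+g$. Also $W'_i\subseteq\psi^{-1}(i)$, so $|W'_i|\le|E|+|S^0|$. As $|S'|=|S^0|+g$, adding these gives $|W'_i|\le|S'|/2+|E|$. This proves Property 3.

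Now put $f_i(x)=|W'_i|-b_i$ for each priority vector $x$. Extend $f=(f_1,\dots,f_q)$ to $[0,qh]^q$ by multilinear interpolation on unit cubes. By Brouwer's theorem the map
$$y\mapsto\big(\min\{qh,\max\{0,y_i+f_i(y)\}\}\big)_{i=1}^q$$
has a fixed point $y$. If $f_i(y)<0$, then $y_i=0$, which contradicts Property 1. So $f_i(y)\ge0$ for all $i$, and $f_i(y)=0$ unless $y_i=qh$. Let $x_i=\lfloor y_i\rfloor$. By Property 2 we have $|f_i(x)-f_i(y)|\le L$. If no $x_i$ equals $qh$, take $J=\emptyset$. Otherwise take the set $J$ from Property 3.
\end{proof}

The next lemma removes the error $L$.

\begin{lemma}\label{last}
For every $k\ge3$ and $0<\eps\le1$ there is an integer $N_0$ with the following property. Let $\mu_1,\dots,\mu_{k-1},p$ be nonnegative integers with sum $n$. Let $G$ have $n$ vertices, maximum degree at most $k$, and a $k$-coloring with $|V_i|\ge\mu_i$ for all $i<k$.
\begin{enumerate}[(a)]
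\item If all $\mu_i\ge p-1$, and $M\ge\max\{p,N_0\}$, then $G$ has a $k$-coloring with $\mu_i\le|V'_i|\le\max\{\mu_i,\,p+\eps M\}$ for all $i<k$.
\item If $G$ has maximum degree at most $k-1$, $V_k=\emptyset$, $p\ge N_0$, and all $\mu_i\ge(1-\frac1{8k})p$, then $G$ has a coloring of type $(\mu_1,\dots,\mu_{k-1},p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both parts together, taking $\eps=1$ and $M=p$ in (b). Let $\eta=\eps/(4k^2)$ and $L=L(k,\eta)$. The \emph{surplus} of a class $i<k$ is $\delta_i=|V_i|-\mu_i$. The surpluses and $|V_k|$ always sum to $p$. Call a class $i<k$ \emph{large} if $\mu_i>kM$, and \emph{ordinary} otherwise.

\emph{Preparation.} For as long as possible, move a vertex to a class in which it has no neighbor, in one of three ways:
\begin{enumerate}[(i)]
\item from $V_k$ to another class;
\item from an ordinary class with positive surplus to a large class;
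\item from an ordinary class $i$ to an ordinary class $l$ with $\delta_l\le\delta_i-2$.
\end{enumerate}
The surpluses stay nonnegative. Each vertex makes moves (i) and (ii) at most once, and move (iii) decreases $\sum\delta_i^2$. So the process ends after polynomially many steps.

Choose $\theta\in\{L,\dots,L+k-1\}$ different from all $k-1$ surpluses. An ordinary class is \emph{rich} if $\delta_i>\theta$, and \emph{poor} otherwise. Let $q$ be the number of rich classes, and let $H$ be induced by them and $V_k$. Then $H$ has $h\le k^2M$ vertices. Since no move is possible, every vertex of $H$ has a neighbor in each of the $k-1-q$ poor or large classes. Thus $H$ has maximum degree at most $q+1$, and at most $q$ in (b).

\emph{Reserving switches.} Call an ordinary class \emph{adjustable} if $\mu_i\ge p+\eps M/2$, or if we are in case (b). For such a class $|V_i|-|V_k|\ge\eps M/2$. Each vertex of $V_k$ has a neighbor in all $k-1$ other classes, and hence at most two in $V_i$. By Lemma~\ref{switch} there are at least $\eps M/2$ different $(V_i,V_k)$-switches. As $|V_i|+|V_k|\le(k+1)M$, at least $\eps M/4$ of them have at most $4(k+1)/\eps$ vertices.

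If $N_0$ is large, we can greedily reserve $2L+k$ such small switches for each adjustable class, so that all reserved switches are disjoint and nonadjacent. Let $F$ consist of the vertices of $H$ that lie in or next to a reserved switch. Its size is bounded in terms of $k$ and $\eps$. So for large $N_0$,
$$\eta h+k^2|F|\le\eps M/3.$$

\emph{Recoloring.} Apply Lemma~\ref{fixed} to $H$, with $S=V_k$ and $b_i=\mu_i+L$. If $q=0$, do nothing and put $J=\emptyset$. By \eqref{near} all surpluses are nonnegative afterwards, so $|V_k|\le p$. Every ordinary class outside $J$ has surplus at most $2L+k$.

In case (a), inequality \eqref{top} gives $\sum_{i\in J}|V_i|\le|J|p+\eps M/3$. Each term is at least $p-1$, so each is at most $p+\eps M/3+k\le p+\eps M$. In case (b) the input is sparse, and $J\ne\emptyset$ would give
$$|J|p-p/8\le\sum_{i\in J}|V_i|\le|J|p-p/2+p/3,$$
which is false. So $J=\emptyset$ in (b).

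\emph{Correction.} The reserved switches and their neighbors have kept their colors. They are therefore still switches, and can be flipped independently. For each adjustable class outside $J$, flip as many as are needed to make its surplus zero. Any other ordinary class outside $J$ has size at most $p+\eps M/2+2L+k\le p+\eps M$.

Finally, suppose that a large class has positive surplus. Then $|V_k|<p$, so $V_k$ has fewer than $kM$ neighbors, and some vertex of the large class can move to $V_k$. Repeating this makes the surpluses of all large classes zero.
\end{proof}

Repeated use of part (a) deals with several small classes.

\begin{lemma}\label{level}
For every $\Delta\ge3$ and $0<\eps\le1$ there is $N_1$ with the following property. Let $0\le t<\Delta$, let $w\ge0$ be an integer, and let $G\in\GG_\Delta$ have disjoint independent sets of sizes $n_1,\dots,n_t\ge w$. Put $u=(1+\eps)w+N_1$. Then $G$ has a $\Delta$-coloring with $|V_i|\ge n_i$ for $i\le t$ such that
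\begin{enumerate}[(i)]
\item $|V_i|>w$ for all $i>t$, or
\item $|V_i|\le\max\{n_i,u\}$ for all $i\le t$, and $|V_i|\le u$ for all $i>t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $N_0$ from Lemma~\ref{last} with $k=\Delta$, and put $N_1=N_0+2$. Start with a coloring given by Lemma~\ref{dom}. Its \emph{excess} is the total number of vertices that would have to be deleted from the classes to meet the bounds in (ii).

Suppose that both (i) and (ii) fail. Then some class $V_j$ exceeds its bound. After renaming the classes with index above $t$, the class $V_\Delta$ is a smallest class and $|V_\Delta|\le w$. Apply Lemma~\ref{last}(a) with $p=|V_\Delta|+1$, $\mu_j=|V_j|-1$, $\mu_i=|V_i|$ for the other $i<\Delta$, and $M=\max\{w+1,N_0\}$. The lower bounds $n_i$ are preserved. The last class has at most $p$ vertices, and $p+\eps M\le u$, so the excess decreases. After at most $n$ repetitions, (i) or (ii) holds.
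\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $\Delta\ge3$ and $\eps>0$ there is $N$ with the following property. Let $G\in\GG_\Delta$ have $n$ vertices, and let $n_1\ge\dots\ge n_m\ge0$ be integers with sum $n$. Let $0\le t<\Delta$ and $r=n_{t+1}+\dots+n_m$, and suppose that
\begin{equation}\label{cond}
r\ge N\qquad\text{and}\qquad n_{t+1}\le\frac{r}{\Delta-t+\eps}.
\end{equation}
Then $G$ has a coloring of type $(n_1,\dots,n_m)$ if and only if it has disjoint independent sets of sizes $n_1,\dots,n_t$.
\end{theorem}
\begin{proof}
Only sufficiency needs a proof. We may assume that $\eps\le1$ and that $t$ is the least index satisfying \eqref{cond}. Put $\lambda=r/(\Delta-t+\eps)$. Since $\lambda\ge N/(\Delta+1)$, we may take $\lambda$ as large as we need in terms of $\Delta$ and $\eps$. If $t>0$, then minimality gives $(\Delta-t+1+\eps)n_t>n_t+r$, that is, $n_t>\lambda$.

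Color classes can always be split. So we may repeatedly merge two entries with index above $t$ whose sum is at most $\lambda$, and sort again. When this is no longer possible, all but at most one of these entries exceed $\lambda/2$. It follows that $m\le2\Delta+2$. Moreover
\begin{equation}\label{tail}
n_{\Delta+1}+\dots+n_m\ge r-(\Delta-t)\lambda=\eps\lambda,
\end{equation}
and in particular $m>\Delta$.

Apply Lemma~\ref{level} with $w=\lfloor\lambda\rfloor$ and with $\eps/(2\Delta)$ in place of $\eps$. Alternative (ii) would give
$$n\le n_1+\dots+n_t+(\Delta-t)\lambda+\eps\lambda/2+\Delta N_1<n.$$
So (i) holds, and $G$ has disjoint independent sets of sizes $n_1,\dots,n_\Delta$.

Let $N_0$ be large enough for Lemma~\ref{last}(b) for all $k\le2\Delta+2$. If $n_m<N_0$, then $m\ge\Delta+2$ by \eqref{tail}, and we merge the last two entries, this time without sorting. Now every entry $n_k$ with $k>\Delta$ is at least $N_0$. Also $n_i\ge(1-\frac1{8k})n_k$ for all $i<k$, because a merged last entry is greater than $\lambda/2$ and exceeds an earlier entry by less than $N_0$.

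We add the classes $k=\Delta+1,\dots,m$ one at a time. Given disjoint independent sets of sizes $n_1,\dots,n_{k-1}$, let $G'$ be induced by them and any $n_k$ further vertices. Then $G'\in\GG_{k-1}$. By Lemma~\ref{dom}, $G'$ has a $(k-1)$-coloring with $|V_i|\ge n_i$ for all $i<k$. By Lemma~\ref{last}(b), it has a coloring of type $(n_1,\dots,n_k)$. For $k=m$ we have $G'=G$.
\end{proof}

Condition \eqref{cond} forces $m>\Delta$. For exactly $\Delta$ colors we obtain the following.

\begin{theorem}\label{approx}
For every $\Delta\ge3$ and $\eps>0$ there is $N$ with the following property. Let $G\in\GG_\Delta$ have $n$ vertices, let $n_1\ge\dots\ge n_\Delta\ge0$ be integers with sum $n$, and let $0\le t<\Delta$ satisfy $n_{t+1}\le n_\Delta+1$. If $G$ has disjoint independent sets of sizes $n_1,\dots,n_t$, then it has a $\Delta$-coloring with $|V_i|\ge n_i$ for $i\le t$ and
$$|V_i|\le\max\{n_i,\ (1+\eps)n_\Delta+N\}\quad\text{for all }i.$$
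In particular, if $n_{\Delta-1}\ge(1+\eps)n_\Delta+N$, its type is exactly $(n_1,\dots,n_\Delta)$.
\end{theorem}
\begin{proof}
Assume $\eps\le1$ and apply Lemma~\ref{level} with $w=n_\Delta$. Alternative (i) would give $|V_i|\ge n_i$ for all $i$, with strict inequality for $i=\Delta$. This is impossible, so (ii) holds. Under the last assumption $t=\Delta-1$, as $N\ge2$, and the two bounds on $|V_i|$ coincide for all $i<\Delta$.
\end{proof}

For fixed $\Delta$ and $\eps$, both theorems produce the coloring from the $t$ independent sets in polynomial time. Brouwer's theorem serves only to show that a suitable priority vector exists, and we can try all $(qh+1)^q$ of them.

We return to scheduling. A \emph{$t$-relaxed schedule} is an assignment of the jobs in which only the loads of $M_1,\dots,M_t$ have to be independent. Let $C_t(G)$ be the least length of such an assignment. Clearly $C_t(G)\le C^*_{\max}(G)$.

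\begin{theorem}\label{sched}
Fix $m\ge\Delta\ge3$, rational speeds $s_1\ge\dots\ge s_m>0$, and an index $0\le t<\Delta$ such that
\begin{equation}\label{speeds}
(\Delta-t)s_{t+1}\le s_{t+1}+\dots+s_m.
\end{equation}
The index $t=\Delta-1$ always qualifies. For $G\in\GG_\Delta$ on $n$ vertices:
\begin{enumerate}[(a)]
\item $C^*_{\max}(G)=C_t(G)$ for all sufficiently large $n$ if \eqref{speeds} is strict, or if $m=\Delta$ and $s_{m-1}>s_m$;
\item $C^*_{\max}(G)=C_t(G)$ for all $n$ if $m=\Delta=3$ and $G$ has no component $K_{3,3}$;
\item in every case, $C^*_{\max}(G)\le(1+\eps)C_t(G)$ for each fixed $\eps>0$ and all sufficiently large $n$.
\end{enumerate}
In each part, any $t$-relaxed schedule can be turned in polynomial time into a schedule that is no longer, or in (c) at most $1+\eps$ times as long.
\end{theorem}
\begin{proof}
Take a $t$-relaxed schedule of length $C$. Then $n/\sum_is_i\le C\le n/s_m$. We may assume that its first $t$ loads have sizes $a_1\ge\dots\ge a_t$. Put $c_i=\lfloor Cs_i\rfloor$, and define $n_i=\max\{a_i,c_{t+1}\}$ for $i\le t$ and $n_i=c_i$ for $i>t$. This sequence is nonincreasing, satisfies $n_i\le c_i$, and has sum at least $n$. Add isolated vertices to $G$ until its order is $\sum_in_i$. Let $t'$ be the number of indices $i\le t$ with $a_i>c_{t+1}$. The graph has disjoint independent sets of sizes $n_1,\dots,n_{t'}$, and $n_{t'+1}=c_{t+1}$.

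Suppose that \eqref{speeds} is strict. Then for some $\gamma>0$ depending only on the speeds, and for large $n$, we have $(\Delta-t+\gamma)c_{t+1}\le c_{t+1}+\dots+c_m$. Adding $(t-t')c_{t+1}$ to both sides shows that Theorem~\ref{main} applies with $t'$ and $\gamma$. It gives a schedule of length at most $C$.

Suppose that $m=\Delta$. Then \eqref{speeds} means that $s_{t+1}=\dots=s_m$, so $n_{t'+1}=\dots=n_m=c_m$. Theorem~\ref{cubic} gives (b), where for $t'=0$ the required independent set comes from Brooks' theorem. Theorem~\ref{approx}, applied with $\eps/2$, gives for large $n$ a coloring with $|V_i|\ge n_i$ for $i\le t'$ and $|V_i|\le\max\{n_i,(1+\eps)c_m\}$ for all $i$. This proves (c) for $m=\Delta$. If $s_{m-1}>s_m$, choose $\eps$ so small that $(1+\eps)c_m\le c_{m-1}$ for large $n$. The smallest class with index above $t'$ has at most $c_m$ vertices. Giving that class to $M_m$ completes (a).

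Finally, let $m>\Delta$ with equality in \eqref{speeds}. Then $s_m<s_{t+1}$. Increase $s_m$ by a factor of at most $1+\eps$, keeping it below $s_{t+1}$, and sort the speeds again. Now \eqref{speeds} is strict, so there is a schedule of length at most $C$ for the new speeds. Its length for the original speeds is at most $(1+\eps)C$.
\end{proof}

\section{Final remarks}\label{sec4}

Two cases of Theorem~\ref{sched} are worth stating. If $s_1<(s_1+\dots+s_m)/\Delta$, then we can take $t=0$. For large $n$ the conflicts then cost nothing, and the problem is solvable in polynomial time. If $(\Delta-1)s_2<s_2+\dots+s_m$, then we can take $t=1$, and for large $n$ the optimum is the least $C$ with
$$\min\{\alpha(G),\lfloor Cs_1\rfloor\}+\lfloor Cs_2\rfloor+\dots+\lfloor Cs_m\rfloor\ge n.$$
The problem is then polynomial wherever a maximum independent set can be found in polynomial time, for example on bipartite graphs in $\GG_\Delta$. By part (b), the same formula holds for every connected 3-chromatic cubic graph when $m=3$ and $s_1>s_2=s_3$. So the hardness found in \cite{fk} is entirely that of finding one independent set.

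Can the number $\Delta-t$ in Theorem~\ref{main} be lowered? It cannot. Suppose that $n_{t+1}>p=\lceil r/(\Delta-t)\rceil$. Form a Young diagram whose rows have lengths $n_1,\dots,n_t$, followed by $\Delta-t$ nearly equal lengths with sum $r$. Let $G$ be the graph on its cells in which the columns are cliques and there are no other edges. Then $G\in\GG_\Delta$, and the rows are independent. But $t+1$ independent sets cover at most $n_1+\dots+n_t+p$ vertices, so the type $(n_1,\dots,n_m)$ does not occur. Nor can one simply put $\eps=0$. For odd $\Delta$, the union of $K_{\Delta,\Delta}$ and any number of copies of $K_\Delta$ has no $\Delta$-coloring with equal classes.

Two questions remain. First, for $m=\Delta\ge4$ and several equally slow machines our result is only asymptotic. We do not know whether Theorem~\ref{approx} holds with no error for all connected $G\in\GG_\Delta$ other than $K_{\Delta,\Delta}$. This would contain the theorems of Catlin \cite{catlin} and of Choi and Sieniawski \cite{cs} for these graphs, and Theorem~\ref{cubic} confirms it for $\Delta=3$. Second, our constants $N$ are very large, and the exponent of the running time grows with $\Delta$. It would be useful to have bounds on both $N$ and the running time that are polynomial in $\Delta$.

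\end{document}
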